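# Trace Restriction Is the Only Exact Way to Maintain a Kronecker-Factored Fisher Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored optimizers replace a moving average of Fisher information matrices by a Kronecker product that is revised after every mini-batch. We ask which revision rules store nothing but this product and are *exact*, meaning that they return the moving average whenever it is itself a Kronecker product. We prove that every measurable exact rule computes the Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) of the moving average, with its traces weighted by two fixed matrices. If the rule treats all coordinates alike, both weights are identities. No exact rule exists for sums of several Kronecker products or for eigenvalue-corrected factorizations. Every affine-invariant rule misses some Kronecker-product averages by an arbitrarily large condition number. We also classify the largest spaces of linear statistics that a Kronecker product can preserve together with the trace.

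## 1 Introduction

Natural gradient descent preconditions the gradient with the Fisher information matrix (FIM). For a deep network, even the block of one layer is too large to store. Kronecker-Factored Approximate Curvature (KFAC) (Martens and Grosse, 2015) therefore approximates each block by a product $A\otimes B$, and many other choices of the two factors have followed. TKFAC (Gao et al., 2020) builds them from partial traces, so that the approximation has the same trace as the block.

In training, the block is not available all at once. It is a moving average, and each mini-batch is discarded after use. If the optimizer keeps only its current approximation, it loses information at every step. This suggests a basic test. Suppose that, after many steps, the true moving average is exactly a Kronecker product. Does the optimizer hold that product?

Any guarantee of error within a finite factor of the best Kronecker approximation, in any norm, requires the answer to be yes. In this paper, we show that this requirement alone determines the method. We assume no loss function, no linearity, no continuity and no independence of the order of the data.

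Our contributions are the following.

1. The exact rules are classified. They are the weighted forms of TKFAC, and plain TKFAC is the only one that respects signed permutations of the coordinates (Theorem 1).
2. Two richer families, sums of Kronecker products and the family used by EKFAC (George et al., 2018), are shown to have no exact rule (Theorem 2).
3. Affine invariance is shown to be incompatible even with approximate exactness (Theorem 3).
4. The largest spaces of linear statistics that can be preserved along with the trace are shown to be spaces of weighted partial traces (Theorem 4).

The results hold for all layer sizes $m,n\ge2$ and all batch sizes, with or without weight sharing.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the theorems and proofs. Section 5 draws consequences for training, Section 6 gives examples, and Section 7 concludes.

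## 2 Related work

TKFAC adapts the covariance estimator of Linton and Tang (2019). Up to scale, the same matrix is the square of the Shampoo approximation (Morwani et al., 2024), and it is the best Kronecker approximation in von Neumann divergence (Lin et al., 2025). Its diagonal version is used in Adafactor, whose authors pointed out that row and column sums commute with moving averages (Shazeer and Stern, 2018). That observation gives the easy direction of Theorem 1.

The closest work is McCormack and Hoff (2023). They note that this estimator is the only one that preserves the two partial traces, and that its level sets are parallel affine spaces. Their uniqueness statement takes the preserved statistics as given. We show that an exact rule must preserve some linear statistics, and that weighted partial traces are the only possible choice. Theorem 4 is also related to joint product numerical ranges, which are generally not convex (Chen et al., 2016).

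Other update rules have been designed to improve on partial traces. DyKAF (Yudin et al., 2025) builds on projector splitting (Lubich and Oseledets, 2014) and has a one-step error bound near Kronecker products. KL-Shampoo (Lin et al., 2025) uses an affine-invariant update. We know of no earlier characterization of the rules that are correct over a whole stream.

We borrow three ideas. Forming a subgroup from the inputs that an algorithm confuses comes from turnstile streaming (Ganguly, 2008; Li et al., 2014), although our streams have no deletions. The first part of Theorem 2 adapts Hopf's (1940) argument on commutative division algebras. Lemma 4 starts from the linear Cauchy–Davenport inequality, whose equality case is studied by Bachoc et al. (2017).

## 3 Background and Notation

### 3.1 Fisher blocks

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Fix $m,n\ge2$ and put
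$$p=\dim\mathbb S^m,\qquad q=\dim\mathbb S^n,\qquad d=p+q-1 .$$

Consider a layer whose weights are shared over $o\ge1$ locations. The case $o=1$ is a fully-connected layer. An example consists of activations $a_k\in\mathbb R^m$ and pre-activation derivatives $g_k\in\mathbb R^n$, and its gradient is $z=\sum_{k=1}^o a_k\otimes g_k$. These vectors are arbitrary and may be zero. A mini-batch $b$ is a list of $N\ge1$ examples, and its FIM is $G(b)=\frac1N\sum_i z_iz_i^\top$.

Let $\mathcal F$ be the convex cone generated by the matrices $zz^\top$, which is closed. Let $V$ be its span and $\mathcal F^\circ$ its interior in $V$. We have $V\supseteq\mathbb S^m\otimes\mathbb S^n$, with equality when $o=1$.

### 3.2 Kronecker products and partial traces

Let $\mathcal K=\{A\otimes B:A\succ0,\ B\succ0\}$. This is a manifold of dimension $d$, with tangent spaces
$$\mathcal T_{A,B}=\mathbb S^m\otimes B+A\otimes\mathbb S^n .$$
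Its closure $\overline{\mathcal K}$ consists of the products of positive semidefinite matrices.

For $C\in\mathbb S^n$ and $D\in\mathbb S^m$, define the weighted partial traces $\mathrm{PTr}_C(F)\in\mathbb S^m$ and $\mathrm{PTr}^D(F)\in\mathbb S^n$ by
$$\langle \mathrm{PTr}_C(F),X\rangle=\langle F,X\otimes C\rangle,\qquad \langle \mathrm{PTr}^D(F),Y\rangle=\langle F,D\otimes Y\rangle .$$
They record the inner products of $F$ with the space
$$S_{C,D}=\mathbb S^m\otimes C+D\otimes\mathbb S^n,$$
which has dimension $d$ when $C,D\ne0$. For nonzero $C,D\succeq0$, put
$$T_{C,D}(F)=\frac{\mathrm{PTr}_C(F)\otimes \mathrm{PTr}^D(F)}{\langle F,D\otimes C\rangle}.\tag{1}$$
TKFAC is $T_{I,I}$. The map (1) sends positive definite matrices into $\mathcal K$ and fixes $\mathcal K$ pointwise. It depends on $F$ only through the two weighted partial traces, and it preserves both.

We will use the following description of supporting functionals.

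**Lemma 1.** *Let $W\in V$ satisfy $\langle W,F\rangle\ge0$ on $\mathcal F$. Suppose that $\langle W,A\otimes B\rangle=0$ with $A\succeq0$ and $B\succ0$. If $A\succ0$, then $W=0$. If $\ker A$ is the line spanned by $x$, then $W=xx^\top\otimes C$ with $C\succeq0$. The same holds with the factors exchanged. In particular, $\mathcal K\subset\mathcal F^\circ$.*

*Proof.* Let $z=a\otimes g$ with $a$ in the range of $A$. For small $c>0$ we have $A\otimes B-czz^\top\in\mathcal F$, so $z^\top Wz=0$.

If $o\ge2$, the quadratic form of $W$ is nonnegative at $z+s\,a'\otimes g'$ for all real $s$. Hence $(a'\otimes g')^\top Wz=0$. If $o=1$, the same argument applies with $g'=g$. In that case the bilinear form $(g',g)\mapsto(a'\otimes g')^\top W(a\otimes g)$ is symmetric, because $W\in\mathbb S^m\otimes\mathbb S^n$, so it vanishes by polarization.

Thus $W$ annihilates $\operatorname{range}(A)\otimes\mathbb R^n$, which gives both stated forms. Testing on $x\otimes g$ gives $C\succeq0$. ∎

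### 3.3 Running approximations

Fix $\varepsilon\in(0,1)$, a family $\mathcal M\subset\mathcal F^\circ$ and an initial matrix $K_0\in\mathcal M$. A *rule on $\mathcal M$* is a map $U$ that takes a state in $\mathcal M$ and a mini-batch, and returns a state in $\mathcal M$. A *stream* $b_1,\dots,b_t$ produces an average and a state by
$$F_0=K_0,\qquad F_t=\varepsilon F_{t-1}+(1-\varepsilon)G(b_t),\qquad K_t=U(K_{t-1},b_t).$$
The rule is **exact** if, for every stream, $F_t\in\mathcal M$ implies $K_t=F_t$.

A pair of invertible matrices $(P,Q)$ acts on examples by $(a_k,g_k)\mapsto(Pa_k,Qg_k)$, and on states by $K\mapsto(P\otimes Q)K(P\otimes Q)^\top$. A rule *respects* $(P,Q)$ if it commutes with this action. It is *affine-invariant* if it respects all pairs.

Let $\ell=\dim V$. Every $G\in\mathcal F$ is a sum of $\ell$ matrices $zz^\top$. Hence there are $\ell$ mini-batches, depending only on $G$, that change any average $F$ into $\varepsilon^\ell(F+G)$. We call this *adding $G$*.

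The possible averages are exactly the points of $\mathcal F^\circ$. Indeed, $F_t\in\varepsilon^tK_0+\mathcal F\subset\mathcal F^\circ$. Conversely, to reach $F\in\mathcal F^\circ$, feed $t$ zero batches with $t$ large, and then add $\varepsilon^{-\ell}F-\varepsilon^tK_0$.

## 4 Our Results

### 4.1 Exact rules for one Kronecker product

**Theorem 1.** *A Borel measurable rule on $\mathcal K$ is exact if and only if there are nonzero $C,D\succeq0$ such that*
$$U(K,b)=T_{C,D}\big(\varepsilon K+(1-\varepsilon)G(b)\big).\tag{2}$$
*In that case $K_t=T_{C,D}(F_t)$ on every stream. If the rule also respects all pairs of signed permutation matrices, then $K_t=T_{I,I}(F_t)$.*

The proof needs two lemmas. The first turns exactness into linearity. We state it for a general family so that it can be reused in Section 4.2.

**Lemma 2.** *Let $\mathcal M\subset\mathcal F^\circ$ be a Borel set that is closed under positive scaling and has the following property.*

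> *(L) For every $\Delta\in\mathcal M-\mathcal M$ and $F\in V$, there is $K\in\mathcal M$ with $K-\Delta\in\mathcal M$ and $K-F\in\mathcal F$.*

*If $U$ is an exact Borel rule on $\mathcal M$, then there is a linear subspace $\mathcal N\subset V$ such that*
$$F_t-K_t\in\mathcal N\ \text{ on every stream},\qquad \mathcal N\cap(\mathcal M-\mathcal M)=\{0\}.$$

*Proof.* First, suppose that two streams end in the same state, and that their averages $F,F'$ differ by $\Delta=F-F'\in\mathcal M-\mathcal M$. Take $K$ from (L) and add $K-F$ to both streams. The averages become $\varepsilon^\ell K$ and $\varepsilon^\ell(K-\Delta)$, which lie in $\mathcal M$, while the states still agree. Exactness gives $\Delta=0$.

Second, every fixed sequence of $t$ mini-batches acts injectively on states. Any $K,K'\in\mathcal M$ are averages of streams, and by exactness they are also the states of those streams. After the sequence is appended, the averages differ by $\varepsilon^t(K-K')\in\mathcal M-\mathcal M$. If the states then agree, the first step gives $K=K'$.

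Third, two streams with the same average have the same state. By (L), we can append mini-batches that bring the common average into $\mathcal M$. The states then agree, so by injectivity they agreed before. Thus $K_t=T(F_t)$ for a map $T:\mathcal F^\circ\to\mathcal M$ that fixes $\mathcal M$ pointwise.

Apply injectivity to adding $G\in\mathcal F$ and to adding $0$. We obtain
$$T(F)=T(F')\iff T(\varepsilon^\ell(F+G))=T(\varepsilon^\ell(F'+G))\iff T(F+G)=T(F'+G).\tag{3}$$
Define $\mathcal N=\{F-F':T(F)=T(F')\}$. By (3), this is an additive group. Suppose that $F-F'=H-H'$ with $T(H)=T(H')$. Then
$$T(F+H')=T(F'+H)=T(F'+H'),$$
and (3) gives $T(F)=T(F')$. Therefore, on $\mathcal F^\circ$,
$$T(F)=T(F')\iff F-F'\in\mathcal N.\tag{4}$$
Since $T$ fixes $\mathcal M$, both displayed claims of the lemma follow.

Finally, we show that $\mathcal N$ is a subspace. Feeding a zero batch gives $\varepsilon\mathcal N\subset\mathcal N$. The numbers $j\varepsilon^t$ with $j\in\mathbb Z$ and $t\ge0$ are dense in $\mathbb R$, so the closure $\overline{\mathcal N}$ is a subspace. Give $O=(K_0+\overline{\mathcal N})\cap\mathcal F^\circ$ the Lebesgue measure of this affine space.

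For a Borel set $E$, the set $T^{-1}(E)$ is a countable union of continuous images of Borel sets of streams. It is therefore analytic, and its intersection with $O$ is measurable (Kechris, 1995).

By Steinhaus's theorem, the difference of two sets of positive measure has nonempty interior. If $E$ and its complement both had preimages of positive measure in $O$, the difference of these preimages would meet the dense subgroup $\mathcal N$, contradicting (4). Hence $T$ is almost everywhere constant on $O$. Applying Steinhaus's theorem to this level set shows that $\mathcal N$ has interior in $\overline{\mathcal N}$. So $\mathcal N=\overline{\mathcal N}$. ∎

**Lemma 3.** *For a subspace $S\subset V$, put $E_x=\{C\in\mathbb S^n:xx^\top\otimes C\in S\}$ and $e=\min_x\dim E_x$. There are a nonzero homogeneous polynomial $f$ and homogeneous polynomial maps $C_1,\dots,C_e$ such that $C_i(x)\in E_x$ for all $x$, and the $C_i(x)$ form a basis of $E_x$ when $f(x)\ne0$. After complexification, $C_i(z)\in E_z$ and $\dim E_z\ge e$ for every $z\in\mathbb C^m$.*

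*Proof.* The space $E_x$ is the kernel of a matrix whose entries are quadratic forms in $x$. Take for $f$ a largest minor that is not identically zero, and apply Cramer's rule. ∎

We call $x$ *generic* when $f(x)\neq0$. We can now prove the theorem.

*Proof of Theorem 1.* Under (2), induction shows that $K_t$ and $F_t$ have the same weighted partial traces. Thus $K_t=T_{C,D}(F_t)$, and the rule is exact. Conversely, let $U$ be an exact Borel rule.

First, we apply Lemma 2. We have the identities
$$A\otimes B-A'\otimes B'=(A-A')\otimes B+A'\otimes(B-B'),$$
$$X\otimes B+A\otimes Y=(sA+X)\otimes B-A\otimes(sB-Y).\tag{5}$$
Taking $s$ large shows that $\mathcal K-\mathcal K$ is the union of the tangent spaces $\mathcal T_{A,B}$. It also gives (L), because $A\otimes B\in\mathcal F^\circ$.

Let $S=\mathcal N^\perp$ in $V$, and let $L$ be the orthogonal projection onto $S$. Then $L$ maps $\mathcal K$ bijectively onto the open convex cone $\Omega=L(\mathcal F^\circ)$, so $\dim S\le d$. It is also injective on every tangent space. Hence
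$$\dim S=d,\qquad V=\mathcal N\oplus\mathcal T_{A,B}\quad\text{for all }A,B\succ0.\tag{6}$$
By the inverse function theorem, $L:\mathcal K\to\Omega$ is a homeomorphism.

Second, we show that $E_x$ contains a nonzero positive semidefinite matrix for every real $x\ne0$. Let $\Pi$ be the projector onto $x^\perp$. The matrices $(\Pi+I/j)\otimes I$ have no limit in $\mathcal K$, so the limit $L(\Pi\otimes I)$ of their images is a boundary point of $\Omega$. A supporting functional at that point is a nonzero $W\in S$ that is nonnegative on $\mathcal F$ and vanishes on $\Pi\otimes I$. Lemma 1 gives the claim.

Third, we consider a complex vector $z$ whose real and imaginary parts are linearly independent. Choose $A\succ0$ for which these two vectors are orthonormal, so that $z^\top Az=0$. If $C\in E_z$ has trace zero, then
$$\operatorname{tr}\big[(zz^\top\otimes C)(X\otimes I+A\otimes Y)\big]=0\quad\text{for all }X,Y.$$
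The real and imaginary parts of $zz^\top\otimes C$ are thus orthogonal to both $\mathcal N$ and $\mathcal T_{A,I}$. By (6), $C=0$. So the trace is injective on $E_z$. Together with the second step, this gives $e=1$ in Lemma 3.

Fourth, we show that the generator is constant. Divide $C_1$ by the greatest common divisor of its entries, and call the result $C(x)$. For generic real $x$, the matrix $C(x)$ is a multiple of a positive semidefinite matrix. By continuity,
$$\|C(x)\|_F\le|\operatorname{tr}C(x)|\qquad\text{for all }x\in\mathbb R^m.$$
In particular, $\operatorname{tr}C$ is not the zero polynomial.

Now let $z\in\mathbb C^m$ satisfy $\operatorname{tr}C(z)=0$. If $z$ is a multiple of a real vector, the inequality and homogeneity give $C(z)=0$. Otherwise the third step gives $C(z)=0$. By the Nullstellensatz, every irreducible factor of $\operatorname{tr}C$ divides all entries of $C$. These entries are coprime over $\mathbb R$, hence over $\mathbb C$. So $C$ has degree zero.

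After a change of sign, $C$ is a nonzero positive semidefinite matrix with $\mathbb S^m\otimes C\subset S$. Exchanging the factors gives a nonzero $D\succeq0$ with $D\otimes\mathbb S^n\subset S$. By dimension, $S=S_{C,D}$. Since $F_t-K_t\perp S$, we obtain
$$K_t=T_{C,D}(K_t)=T_{C,D}(F_t).$$
Every $K\in\mathcal K$ is both the state and the average of some stream, so (2) holds.

Finally, suppose that the rule respects signed permutations. It computes $T_{C,D}(F_t)$ from every initial state, so $T_{C,D}$ respects them as well. Hence $\mathcal N$ and $S$ are invariant. The line $\mathbb RD=\{X:X\otimes\mathbb S^n\subset S\}$ is then invariant, and comparing traces gives $PDP^\top=D$ for every signed permutation $P$. So $D$ is a multiple of $I$, and so is $C$. ∎

### 4.2 Exact rules for richer families

A larger family might be expected to retain more of the stream. Let $\mathcal K_k$ be the set of sums of $k$ elements of $\mathcal K$. Let $\mathcal E$ be the EKFAC family of matrices $(P\otimes Q)\Lambda(P\otimes Q)^\top$, where $P,Q$ are orthogonal and $\Lambda$ is positive diagonal.

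**Theorem 2.** *There is no exact Borel rule on $\mathcal K_k$ for $2\le k<\min(p,q)$. There is no exact Borel rule on $\mathcal E$.*

*Proof.* Both families are semialgebraic cones in $\mathcal F^\circ$. Both satisfy (L): for $\mathcal K_k$, use (5) term by term, and for $\mathcal E$, add a large multiple of $I$. Suppose that an exact rule exists, and take $\mathcal N$ from Lemma 2. The family $\mathcal M$ has the same image in $V/\mathcal N$ as the open set $\mathcal F^\circ$, so
$$\dim V/\mathcal N\le\dim\mathcal M.\tag{7}$$

First, let $\mathcal M=\mathcal K_k$. Its elements are tensors of rank at most $k$ in $\mathbb S^m\otimes\mathbb S^n$, so $\dim\mathcal M\le k(p+q-k)$. A subspace that contains $I$ has a positive definite basis. By (5), $\mathcal M-\mathcal M$ therefore contains $\mathcal A\otimes\mathbb S^n+\mathbb S^m\otimes\mathcal B$ whenever $\mathcal A,\mathcal B$ contain $I$ and have dimension at most $k$.

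Fix subspaces $\mathcal A_0,\mathcal B_0$ of dimension $k-1$ containing $I$. Their orthogonal complements have dimensions $p'=p-k+1\ge2$ and $q'=q-k+1\ge2$. Put
$$V_0=\mathcal A_0\otimes\mathbb S^n+\mathbb S^m\otimes\mathcal B_0,\qquad \dim V_0=(k-1)(p+q-k+1).$$
Adjoining $X$ to $\mathcal A_0$ and $Y'$ to $\mathcal B_0$ shows that
$$V_0+X\otimes Y-X'\otimes Y'\subset\mathcal M-\mathcal M .$$
Hence the quotient map $V\to V/(\mathcal N+V_0)$ is injective on the tensors of rank at most one in $\mathcal A_0^\perp\otimes\mathcal B_0^\perp$. By (7) and $\mathcal N\cap V_0=\{0\}$, its target has dimension at most $p'+q'-1$.

Write $\mathbf S^r$ for the $r$-dimensional sphere. Restricting to tensors of norm one and normalizing their images gives a continuous injection
$$(\mathbf S^{p'-1}\times\mathbf S^{q'-1})/\{\pm1\}\longrightarrow\mathbf S^{p'+q'-2}.$$
Both sides are closed connected manifolds of the same dimension. By invariance of domain, the map is a homeomorphism. But the right side is simply connected, while the left side has a connected double cover. This is a contradiction.

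Second, let $\mathcal M=\mathcal E$. Counting parameters gives
$$\dim\mathcal E\le mn+\tbinom m2+\tbinom n2=d+(m-1)(n-1).$$
Rotate the first two standard basis vectors of $\mathbb R^m$ by an angle $\theta$, and let $\mathcal X_\theta$ be the space of traceless matrices that are diagonal in the new basis. Define $\mathcal Y_\varphi\subset\mathbb S^n$ in the same way.

Each element of $\mathcal T_{I,I}$ is diagonal in some product basis, and so is each element of $\mathcal X_\theta\otimes\mathcal Y_\varphi$. Hence $\mathcal E-\mathcal E$ contains the direct sum of these two spaces. By (7), the quotient map to $V/(\mathcal N+\mathcal T_{I,I})$ is an isomorphism on every $\mathcal X_\theta\otimes\mathcal Y_\varphi$. These spaces therefore form a trivial vector bundle over the torus $(\mathbb R/\frac\pi2\mathbb Z)^2$.

On the other hand, $\mathcal X_\theta$ is the sum of a fixed space of dimension $m-2$ and the line spanned by
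$$\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}\oplus0 .$$
These lines form a Möbius bundle, and the same holds for $\mathcal Y_\varphi$. By the Whitney product formula (Milnor and Stasheff, 1974), the total Stiefel–Whitney class of the tensor product is
$$(1+\alpha+\beta)(1+\alpha)^{n-2}(1+\beta)^{m-2}\in\mathbb Z_2[\alpha,\beta]/(\alpha^2,\beta^2).$$
Its degree-one part vanishes only when $m$ and $n$ are both odd, and then the class equals $1+\alpha\beta$. So the bundle is never trivial, which is a contradiction. ∎

### 4.3 Analysis of affine-invariant rules

Theorem 1 implies that no exact Borel rule on $\mathcal K$ is affine-invariant. The next theorem shows that the error is in fact unbounded, even if the overall scale is ignored. It needs no measurability. We write $\operatorname{cond}$ for the ratio of the largest eigenvalue to the smallest.

**Theorem 3.** *For every affine-invariant rule on $\mathcal K$ and every $\kappa\ge1$, there is a stream with $F_t\in\mathcal K$ and $\operatorname{cond}(K_t^{-1}F_t)>\kappa$.*

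*Proof.* Suppose that no such stream exists. By invariance, we may take $K_0=I$.

We use only mini-batches in which one pair $(a_k,g_k)$ has the form $(\alpha e_i,\gamma e_j)$ and all other pairs are zero. Changing the sign of any other coordinate fixes such a batch and fixes a diagonal state. Hence all states are diagonal, as are all averages.

Write diagonal matrices as $m\times n$ arrays, with entrywise products, quotients and inequalities. The identity becomes the all-ones array $\mathbf 1$. Kronecker products become arrays of rank one, and $\operatorname{cond}$ becomes $\max/\min$.

Let $\Sigma$ be the set of arrays $F_t/K_t$ produced by these streams. It contains $\mathbf 1$ and is closed under row and column permutations. By assumption, its rank-one members have $\operatorname{cond}\le\kappa$.

A stream with final average $\varepsilon^t(\mathbf 1+G)$ and final state $\varepsilon^tJ$ defines a *move*
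$$H\longmapsto (H+G)/J .$$
Here $J$ is positive and has rank one. Moves map $\Sigma$ into itself: when the current state is $A\otimes B$, append the stream transformed by $(A^{1/2},B^{1/2})$. Every $G\ge0$ occurs in some move, and every member of $\Sigma$ is the image of $\mathbf 1$ under a move.

First, **no $H\in\Sigma$ has $H_{1j}>\kappa H_{2j}$ for all $j$.** Suppose otherwise, and put
$$v_j=H_{1j}-H_{2j},\qquad u_2=\max_j H_{2j}/v_j,\qquad u_1=u_2+1.$$
Then $u_1/u_2>\kappa$. Choose the remaining $u_i$ so large that $G=uv^\top-H\ge0$. The first two rows of $G$ are equal. Let $H'$ and $u'$ be obtained from $H$ and $u$ by exchanging rows 1 and 2, so that $H'+G=u'v^\top$.

One move with this $G$ sends $H$ and $H'$ to the rank-one members $uv^\top/J$ and $u'v^\top/J$. Their quotient has $\operatorname{cond}=(u_1/u_2)^2>\kappa^2$, which is impossible.

Second, **the entries of rank-one members lie in $[1/c,c]$, where $c=2\kappa^4$.** Let $H,H'\in\Sigma$ have rank one. Let $G$ agree with $H$ in the first row and vanish elsewhere. Then $H+G$ has rank one and $\operatorname{cond}\le2\kappa$, so a move with this $G$ has $\operatorname{cond}(J)\le2\kappa^2$. Applying the first step to $(H'+G)/J$ gives
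$$\min H\le2\kappa^3\max H'.$$
Taking $H'=\mathbf 1$, and then $H=\mathbf 1$, proves the claim.

Third, **for every column $j$ and every $\tau>0$, some $H\in\Sigma$ has $H_{1j}\ge\tau$ and all other entries in $[1/(2c),2c]$.** Apply to $\mathbf 1$ a move with $G=se_1e_1^\top$. The result has cross ratio $H_{11}H_{22}/(H_{12}H_{21})=1+s$, so two of its entries have ratio at least $\sqrt{1+s}$. Taking $s$ large and permuting, we obtain $H',H''\in\Sigma$ with $H''_{1j}\ge c\tau H'_{1j}$.

Choose a positive rank-one array $K$ with $K_{1j}=H'_{1j}$ and $K\ge2(H'+H'')$ in all other entries. A move with $G=K-H'$ sends $H'$ to $K/J$, whose entries lie in $[1/c,c]$. It sends $H''$ to
$$H=\frac KJ\Big(\mathbf 1+\frac{H''-H'}K\Big),$$
which has the required form.

Finally, consider a move that sends $\mathbf 1$ to such an $H$. It acts on entry $(i,k)$ by a strictly increasing affine function, whose value at $h$ lies between $\min(h,1)H_{ik}$ and $\max(h,1)H_{ik}$. Starting from $\mathbf 1$, apply such moves for columns $1,\dots,n$ in turn, with heights $\tau_1,\dots,\tau_n$.

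The second row remains at most $(2c)^n$. Just after move $j$, entry $(1,j)$ is at least $(2c)^{-n}\tau_j$, whatever the earlier heights were. Choose the moves in reverse order. Once moves $j+1,\dots,n$ are fixed, take $\tau_j$ so large that the final entry $(1,j)$ exceeds $\kappa(2c)^n$. The resulting member of $\Sigma$ contradicts the first step. ∎

The same proof applies when the state is the pair $(A,B)$, since changes of coordinates act transitively on pairs as well.

### 4.4 What can be preserved besides the trace

TKFAC was designed to keep the trace, and it also keeps both partial traces. We now ask whether an equally large but different collection could have been kept. Call a subspace $S\subset V$ *preservable* if, for every $F\in\mathcal F$, there is $K\in\overline{\mathcal K}$ with $\langle W,K\rangle=\langle W,F\rangle$ for all $W\in S$. The matrix $K$ need not be unique, and it may be chosen with full knowledge of $F$.

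**Theorem 4.** *Every preservable space has dimension at most $d$. The preservable spaces of dimension $d$ that contain $I\otimes I$ are exactly the spaces $S_{C,D}$ with $C,D\succeq0$ nonzero and at least one of $C,D$ equal to $I$.*

For the proof, we need a lemma on spaces of polynomials. We write $\mathcal P\mathcal R$ for the span of all products of an element of $\mathcal P$ and an element of $\mathcal R$.

**Lemma 4.** *Nonzero finite-dimensional spaces of polynomials satisfy*
$$\dim\mathcal P\mathcal R\ge\dim\mathcal P+\dim\mathcal R-1.$$
*Suppose that equality holds, that $\dim\mathcal R\ge2$, and that $\mathcal P=\{x^\top Ax:A\in\mathbb S^m\}$. Then $\mathcal P_0\mathcal R=\mathcal P\mathcal R$, where $\mathcal P_0$ consists of the forms with $\operatorname{tr}A=0$. The polynomials in $\mathcal R$ may involve variables other than $x$.*

*Proof.* Fix a monomial order. Let $\mu_1<\dots<\mu_r$ and $\nu_1<\dots<\nu_u$ be the leading monomials of $\mathcal P$ and $\mathcal R$. Along a monotone lattice path from $(1,1)$ to $(r,u)$, the products $\mu_i\nu_j$ are $r+u-1$ distinct leading monomials of $\mathcal P\mathcal R$. This proves the inequality. If equality holds, all paths give the same increasing list, so $\mu_i\nu_j$ depends only on $i+j$.

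For the second claim, complexify and put $w_\pm=x_1\pm\mathrm ix_2$. Use a lexicographic order with $w_+>x_3>\dots>x_m>w_-$. The hyperplane $\mathcal P_0$ contains the extreme monomials $w_+^2$ and $w_-^2$. Its leading monomials are therefore all the $\mu_i$ except one, whose index satisfies $1<i_0<r$. Since $u\ge2$, every value of $i+j$ is attained with $i\ne i_0$. Thus $\dim\mathcal P_0\mathcal R\ge r+u-1$. ∎

*Proof of Theorem 4.* Let $L$ be the orthogonal projection onto a preservable space $S$. The convex cone $\Omega=L(\mathcal F)=L(\overline{\mathcal K})$ has interior in $S$, so $\dim S\le d$.

Now assume that $\dim S=d$ and $I\otimes I\in S$. Then $\Omega$ has the compact base $L(\{F\in\mathcal F:\operatorname{tr}F=1\})$. So it is closed and contains no line.

With the notation of Lemma 3, put $C(x,s)=\sum_i s_iC_i(x)$, and define
$$S_1=\operatorname{span}\{xx^\top\otimes C(x,s)\},\qquad\mathcal C=\operatorname{span}\{C(x,s)\},\qquad u=\dim\mathcal C .$$
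Then $S_1\subset S\cap(\mathbb S^m\otimes\mathcal C)$. Exchanging the factors defines $S_2\subset S\cap(\mathcal D\otimes\mathbb S^n)$ and $v=\dim\mathcal D$.

First, we show that $S=S_1+S_2$. Call $A\otimes B\in\overline{\mathcal K}$ exceptional if both factors are singular, or if one factor is singular and its kernel is not a generic line. In $\mathbb S^m$, singular matrices form a set of dimension $p-1$, and those of corank at least two form a set of dimension $p-3$. Those that annihilate a nongeneric line form a set of dimension at most $(m-2)+(p-m)=p-2$. So the exceptional products form a semialgebraic set of dimension at most $d-2$.

The boundary of $\Omega$ is a topological hypersurface in $S$. Hence images of nonexceptional products are dense in it. By Lemma 1, each supporting functional at such a point lies in $S_1$ or $S_2$. Taking limits of unit functionals, every boundary point has a nonzero supporting functional in $S_1+S_2$.

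Suppose that a nonzero $Z\in S$ were orthogonal to $S_1+S_2$. A line in direction $Z$ through an interior point of $\Omega$ meets the boundary. The supporting functional just found would vanish on this whole line, including the interior point. This is impossible, so $S=S_1+S_2$.

Second, we bound dimensions. For a subspace $\mathcal A\subset\mathbb S^m$, let $\rho(\mathcal A)$ be the rank of the pairing between $S_1$ and $\mathcal A\otimes\mathbb S^n$. The generators of $S_1$ pair with $A\otimes B$ to give $(x^\top Ax)\langle C(x,s),B\rangle$. Hence
$$\rho(\mathcal A)=\dim\big(\{x^\top Ax:A\in\mathcal A\}\,\mathcal R\big),\qquad\mathcal R=\{\langle C(x,s),B\rangle:B\in\mathbb S^n\},$$
where $\dim\mathcal R=u$. If $u\ge1$ and $\mathcal A\ne0$, Lemma 4 gives
$$\rho(\mathcal A)\ge\dim\mathcal A+u-1,\qquad\dim S_1=\rho(\mathbb S^m)\ge p+u-1.\tag{8}$$
The corresponding bounds hold for $S_2$.

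Third, we show that $1\le u<q$ and $1\le v<p$. If $u=q$, then (8) forces $S_1=S$, with equality in Lemma 4. By the second claim of that lemma, no nonzero element of $S$ is orthogonal to all $X\otimes Y$ with $\operatorname{tr}X=0$. But $I\otimes I$ is such an element. So $u<q$, and likewise $v<p$.

If $u=0$, then $S=S_2\subset\mathcal D\otimes\mathbb S^n$. Thus $L(A\otimes B)$ depends on $A$ only through its projection to $\mathcal D$. This gives $\dim\Omega\le v+q-1<d$, a contradiction. So $u\ge1$, and likewise $v\ge1$.

Finally, $S_2$ is orthogonal to $\mathcal D^\perp\otimes\mathbb S^n$. By (8),
$$d\ge\dim S_2+\rho(\mathcal D^\perp)\ge(q+v-1)+(p-v+u-1)=d+u-1.$$
Hence $u=1$, and likewise $v=1$. It follows that $S=S_{C,D}$ for some nonzero $C,D$.

Since $I\otimes I\in S$ is orthogonal to $D^\perp\otimes C^\perp$, one of $C,D$ is a multiple of $I$. Say $C=I$. If $D$ were indefinite, choose $a,a'$ with $a^\top Da=1$ and $a'^\top Da'=-1$. Then
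$$F=aa^\top\otimes e_1e_1^\top+a'a'^\top\otimes e_2e_2^\top$$
has indefinite $\mathrm{PTr}^D(F)$, which cannot equal $\langle D,A\rangle B$ with $B\succeq0$. So we may take $D\succeq0$.

Conversely, $S_{I,D}$ is preservable for nonzero $D\succeq0$. If $\langle F,D\otimes I\rangle>0$, use (1). Otherwise $\mathrm{PTr}^D(F)=0$, and $\mathrm{PTr}_I(F)\otimes I/n$ has the required statistics. ∎

## 5 Using the results for training

**The moving average:** Theorem 1 leaves one choice for a rule that treats the coordinates alike. For a fully-connected layer, start from the two partial traces $A_0,B_0$ of $K_0$ and compute
$$A_t=\varepsilon A_{t-1}+\frac{1-\varepsilon}N\sum_i\|g_i\|^2a_ia_i^\top,\qquad B_t=\varepsilon B_{t-1}+\frac{1-\varepsilon}N\sum_i\|a_i\|^2g_ig_i^\top,$$
$$K_t=A_t\otimes B_t/\operatorname{tr}A_t .\tag{9}$$
These are the Shampoo statistics of the per-example gradients. They carry no information beyond $K_t$, since they are its partial traces. Damping can be applied when $K_t$ is inverted, without changing the state.

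**Shared weights:** For $o\ge2$, the partial traces in Theorem 1 are those of the full block. They include the terms between different spatial locations, which Gao et al. (2020) drop under a decorrelation assumption.

**Approximation guarantees:** Let $\operatorname{err}(F,K)\ge0$ vanish exactly when $F=K$. Suppose that a Borel rule on $\mathcal K$ satisfies
$$\operatorname{err}(F_t,K_t)\le c\,\inf_{K\in\mathcal K}\operatorname{err}(F_t,K)$$
on every stream, where the finite factor $c$ may depend on the dimensions and on the stream. Then the rule is exact, so it has the form (2). In particular, the DyKAF update contracts with its current factors and is not of this form. Its one-step bound therefore cannot be extended to such a guarantee. Theorem 3 applies to the idealized KL-Shampoo update and to any affine-invariant modification of it with the same state.

## 6 Examples

**Averaging the scaled factors.** Gao et al. (2020) write TKFAC as $\delta\,\Phi\otimes\Psi$ with $\operatorname{tr}\Phi=\operatorname{tr}\Psi=1$. With damping switched off, their algorithm averages $\sqrt\delta\,\Phi$ and $\sqrt\delta\,\Psi$, whereas (9) averages $\delta\Phi$ and $\delta\Psi$. Take $m=n=2$, $\varepsilon=1/2$, $K_0=I\otimes I$ and $G(b_1)=\operatorname{diag}(8,0)\otimes I$. Their update gives
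$$K_1=\operatorname{diag}(15/4,\,3/4)\otimes I,\qquad\text{while}\qquad F_1=\operatorname{diag}(9/2,\,1/2)\otimes I .$$
The traces are $9$ and $10$. Formula (9) returns $F_1$.

**Diagonal factors.** The classification in Theorem 1 fails when data and states are restricted to diagonal matrices. Fix any positive $m\times n$ array $w$. By Sinkhorn (1967), for every positive array $F$ there is a unique positive rank-one array $K$ such that the entrywise products $wK$ and $wF$ have the same row and column sums. This defines an exact rule. It is not a diagonal form of (2) unless $w$ has rank one.

**One extra number.** Fix $W\in V$ outside $S_{I,I}$. A method may store $\sigma=\langle W,F_t-T_{I,I}(F_t)\rangle$ together with the approximation $e^\sigma T_{I,I}(F_t)$. This state can be updated from each mini-batch, and the method is exact. So the restriction on memory in Theorem 1 is needed.

**Dropping the trace.** Let $m=n=2$ and $S=\operatorname{span}\{xx^\top\otimes xx^\top\}$, which has dimension $5=d$. For $F\in\mathcal F$, the binary quartic $(x\otimes x)^\top F(x\otimes x)$ is nonnegative. It therefore factors as $(x^\top Ax)(x^\top Bx)$ with $A,B\succeq0$. Thus $S$ is preservable, although it is not of the form $S_{C,D}$. So the trace hypothesis in Theorem 4 is needed.

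## 7 Conclusion and future work

We showed that trace restriction is forced by a basic consistency requirement. A measurable rule that stores only a Kronecker product, and is correct whenever a correct answer exists, must compute a weighted TKFAC of its moving average. Passing to sums of Kronecker products or to the EKFAC family makes the requirement impossible to meet. Imposing affine invariance makes the error unbounded.

These are worst-case results, and they do not rank optimizers on real training runs. Three questions remain open: the classification for three or more factors, a quantitative form of Theorem 1 for nearly exact Lipschitz rules, and the amount of extra memory needed for exactness in the families of Theorem 2.
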